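# ON THE POSSIBLE LIMIT LAWS FOR RANDOMLY-SHIFTED LATTICE RULES IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomly-shifted lattice rule estimates an integral without bias, but its error need not be asymptotically normal. We ask which limits can occur in one dimension, when the number of points $n$ tends to infinity through all integers and the root mean square error is $O(n^{-\alpha})$. For $\alpha>1/2$, we determine all nonzero joint limits of the rescaled errors with $n,2n,3n,\dots$ points under a common shift. They come from Fourier series with completely multiplicative coefficients, and none is jointly normal. The exponent $1/2$ is sharp: we construct Hölder continuous integrands that obey a joint central limit theorem and beat Monte Carlo by any prescribed subpolynomial factor. For a single sample size and $\alpha>1$, every limit law has bounded support, and we find the best bound. For infinitely differentiable periodic integrands, the only nonzero limit is the arcsine law.

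## 1 INTRODUCTION

Confidence intervals for randomized quasi-Monte Carlo estimators are usually computed from a few independent randomizations, so their accuracy depends on the error distribution of a single one. A central limit theorem (CLT) for that error is available, under suitable conditions, for Latin hypercube sampling (Owen 1992) and scrambled nets (Loh 2003). See Owen (2025) for a survey.

Lattice rules behave differently. L'Ecuyer and Tuffin (2009) considered smooth functions on $[0,1]$ whose first mismatch between the two endpoints occurs in the derivative of order $m-1$. They showed that $n^m$ times the error converges in distribution to a multiple of $B_m(U)$, where $B_m$ is a Bernoulli polynomial and $U$ is uniform. L'Ecuyer, Munger, and Tuffin (2010) pursued this study in further settings. The one-dimensional result rests on the Euler-Maclaurin formula. It gives no limit when all the endpoint terms vanish, and it does not say whether a rougher integrand could have a normal error.

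Here we assume only a convergence rate, and ask what it implies for the limit. The rule with $kn$ points is an average of $k$ shifted copies of the rule with $n$ points, so a limit taken through all integers must be compatible with every such refinement. We show that this is very restrictive at any rate $O(n^{-\alpha})$ with $\alpha>1/2$. In that range we obtain the complete list of joint limits for the errors with $n,2n,3n,\dots$ points, and none is jointly normal. At the rates $n^{-1/2-o(1)}$, on the other hand, a joint CLT can hold. When only the error for one sample size is assumed to converge, we prove two sharp inequalities for the limit, one for $\alpha>1/2$ and one for $\alpha>1$. When $\alpha=m$ is even, the law of $B_m(U)$ is extremal in both.

Several ingredients have a history. Functions that are reproduced by Riemann sums are called replicative (Yoder 1975), or solutions of the Kubert identities. Milnor (1983) showed that, for a given power of $n$, the solutions continuous on $(0,1)$ form a space of dimension two. Our classification solves a version of these identities in distribution, without continuity and with arbitrary scale factors. Recovering Fourier coefficients from quadrature errors by Möbius inversion is classical (Lyness 1970), as are converse theorems that deduce smoothness from a convergence rate (Rahman and Schmeisser 1990). Our normal example uses random multiplicative coefficients. An almost sure CLT for trigonometric polynomials with such coefficients is proved by Benatar, Nishry, and Rodgers (2022), who credit an earlier unpublished martingale proof to Harper. We need a weighted version that is uniform in the weights, and we prove it directly.

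Section 2 gives the notation and two lemmas. Section 3 classifies the joint limits, and Section 4 locates the threshold for a joint CLT. Section 5 treats a single sample size. We conclude with the question that remains open.

## 2 EMBEDDED RANDOMLY-SHIFTED LATTICE RULES

All integrands are real, square-integrable on $[0,1)$, and extended with period 1. Constants do not affect the error, so we take all integrands to have mean zero. Put $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For $F(u)=\operatorname{Re}\sum_{k\ge1}c(k)e(ku)$, define

$$A_nF(u)=\frac1n\sum_{i=0}^{n-1}F(u+i/n)=\operatorname{Re}\sum_{k\ge1}c(nk)e(nku),\qquad D_nF(u)=A_nF(u/n).$$

Both operators are contractions for the $L^2$ norm $\|\cdot\|$. We write $a(k)$ for the coefficients of the integrand $f$. With a shift $U$ uniform over $[0,1)$, the error is $g_n(U)=A_nf(U)$, and its variance is

$$\sigma_n^2=\frac12\sum_{k\ge1}|a(nk)|^2 .$$

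We say that $f$ has *rate $\alpha$* if $\sigma_n=O(n^{-\alpha})$. A function of bounded variation has rate 1, and a function that is Hölder continuous on $[0,1]$ with exponent $\alpha\le1$ has rate $\alpha$.

Let $\mathbf X(F)=(A_kF(U))_{k\ge1}$. Its law does not change if $F(u)$ is replaced by $F(\pm u+t)$. Since $A_{kn}f(u)=(A_kD_nf)(nu)$, the errors of the embedded rules satisfy

$$\mathbf g_n\stackrel{\rm def}{=}(g_{kn}(U))_{k\ge1}\stackrel d=\mathbf X(D_nf).\tag{1}$$

For sequences, $\Rightarrow$ means convergence of the finite-dimensional distributions. If $F_j\to F$ in $L^2$, then $\mathbf X(F_j)\Rightarrow\mathbf X(F)$. In the setting of L'Ecuyer and Tuffin (2009), $n^mD_nf$ converges in $L^2$ to a multiple of $B_m$, so their limits are also joint limits.

A random variable is *nonzero* if it is not almost surely zero, and a random sequence is nonzero if its first coordinate is. We will use the following *scaling fact*. If $V_j$ and $\lambda_jV_j$ both have nonzero limits in distribution, with constants $\lambda_j>0$, then $\lambda_j$ stays bounded away from $0$ and $\infty$. The two limits therefore differ by a positive factor.

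**Lemma 1** *Suppose that $f$ has rate $\alpha>1/2$ and is not a trigonometric polynomial.*

*(i) Let $0<\beta<\alpha$, and let $x_n$ be either $|a(n)|$ or $\sigma_n$. There are arbitrarily large $n$ with $x_n>0$ and $x_{kn}\le k^{-\beta}x_n$ for all $k\ge1$.*

*(ii) Along some sequence $n_j\to\infty$, the functions $D_{n_j}f/|a(n_j)|$ converge in $L^2$ to a function $F$ whose coefficients satisfy $|c(1)|=1$ and $|c(k)|\le k^{-\alpha}$.*

*Proof.* The sequence $n^\beta x_n$ tends to zero and is not eventually zero. On each set $\{n\ge N\}$ it attains a positive maximum, and a maximizer satisfies (i). For (ii), apply (i) to $|a(n)|$ with exponents $\beta_j\uparrow\alpha$, where $\beta_1>1/2$. Pass to a subsequence along which every $a(kn_j)/|a(n_j)|$ converges. These coefficients are dominated by the square-summable sequence $k^{-\beta_1}$. $\square$

Let $\operatorname{mob}$ denote the Möbius function. For positive integers $k$ and $y$, inclusion-exclusion gives

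$$\sum_{l\mid y!}\operatorname{mob}(l)\,A_{kl}F(u)=\operatorname{Re}\sum_{\gcd(m,y!)=1}c(km)e(kmu).\tag{2}$$

**Lemma 2** *If the first coefficient of $F$ is nonzero and $\mathbf X(G)\stackrel d=\mathbf X(F)$, then $G(u)=F(\varepsilon(u+t))$ almost everywhere, for some $\varepsilon\in\{-1,1\}$ and some real $t$.*

*Proof.* As $y\to\infty$, (2) converges in $L^2$ to the harmonic $H_kF(u)=\operatorname{Re}\,c(k)e(ku)$. Hence $(H_kF(U))_{k\ge1}$ and $(H_kG(U))_{k\ge1}$ have the same law. The support of this law is the image of the circle under either of the two corresponding continuous maps into $\mathbb R^{\mathbb N}$.

Translate $F$ and $G$ so that both first harmonics equal $|c(1)|\cos2\pi u$. For each $u$, there is a $v$ with $H_kG(u)=H_kF(v)$ for all $k$, and the case $k=1$ forces $v=\pm u$ modulo 1. One sign $\varepsilon$ occurs for infinitely many points of the circle. For each $k$, the trigonometric polynomials $H_kG(u)$ and $H_kF(\varepsilon u)$ then agree at infinitely many points, so they are identical. $\square$

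## 3 JOINT ERROR DISTRIBUTION BEYOND THE MONTE CARLO RATE

A function $\psi$ on the positive integers is *completely multiplicative* if $\psi(1)=1$ and $\psi(jk)=\psi(j)\psi(k)$ for all $j,k$. The letters $p$ and $q$ denote primes. For $\alpha>1/2$, let $\mathcal M_\alpha$ be the set of functions

$$F(u)=\operatorname{Re}\Big[z\sum_{k\ge1}\psi(k)\,e(\varepsilon(k)ku)\Big]\tag{3}$$

with the following properties. The constant $z$ is a nonzero complex number. The functions $\psi:\mathbb N\to\mathbb C$ and $\varepsilon:\mathbb N\to\{-1,1\}$ are completely multiplicative, with $|\psi(p)|\le p^{-\alpha}$. Finally, for some integer $d\ge1$,

$$\psi(p)\ne0\quad\text{implies}\quad \psi(p)^d>0\ \text{ and }\ p\equiv\varepsilon(p)\pmod d.\tag{4}$$

**Theorem 1** *Let $\alpha>1/2$.*

*(i) Suppose that $f$ has rate $\alpha$ and that $\mathbf g_n/\tau_n\Rightarrow\mathbf X$ as $n\to\infty$, where $\tau_n>0$ and $\mathbf X$ is nonzero. Then $\mathbf X\stackrel d=\mathbf X(F)$ for some $F\in\mathcal M_\alpha$, with $|\psi(p)|=\lim_n\tau_{pn}/\tau_n$ for every $p$.*

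*(ii) For every $F\in\mathcal M_\alpha$, there are an integrand with rate $\alpha$ and constants $\tau_n>0$ such that $\mathbf g_n/\tau_n\Rightarrow\mathbf X(F)$.*

*Proof.* (i) The integrand is not a trigonometric polynomial, because $\mathbf X$ is nonzero. Take $F$ from Lemma 1. By (1) and the scaling fact, $\mathbf X$ is distributed as a positive multiple of $\mathbf X(F)$. After multiplying $\tau_n$ by a constant and translating $F$, we may assume that $\mathbf X\stackrel d=\mathbf X(F)$ and $c(1)=1$.

Fix $p$. Keeping the coordinates whose index is divisible by $p$, we get $\mathbf g_{pn}/\tau_n\Rightarrow\mathbf X(D_pF)$. We also have $\mathbf g_{pn}/\tau_{pn}\Rightarrow\mathbf X(F)$. The ratios $\tau_{pn}/\tau_n$ are bounded, since otherwise the second limit would be zero. Any limit point $\rho_p$ of these ratios satisfies

$$\mathbf X(D_pF)\stackrel d=\mathbf X(\rho_pF).$$

Thus $\rho_p=\|D_pF\|/\|F\|$, and the ratios converge.

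Let $\mathcal P=\{p:\rho_p>0\}$. If $p\notin\mathcal P$, then $c(pk)=0$ for all $k$. For a complex number $w$, write $w^{[1]}=w$ and $w^{[-1]}=\bar w$. If $p\in\mathcal P$, Lemma 2 gives a sign $\varepsilon_p$ and a real $t_p$ such that

$$c(pk)=\rho_p\,c(k)^{[\varepsilon_p]}\,e(kt_p),\qquad k\ge1.\tag{5}$$

In particular, $c(p)=\rho_pe(t_p)$ and $\rho_p\le p^{-\alpha}$. Computing $c(pq)$ in both orders, we obtain

$$(q-\varepsilon_q)t_p\equiv(p-\varepsilon_p)t_q\pmod1,\qquad p,q\in\mathcal P.\tag{6}$$

If $\mathcal P$ is empty, then $F(u)=\cos2\pi u$ and we are done. Otherwise, let $d$ be the greatest common divisor of the positive integers $q-\varepsilon_q$, $q\in\mathcal P$. Write $d=\sum_qm_q(q-\varepsilon_q)$ as a finite integer combination, and set

$$\theta=\frac1d\sum_qm_qt_q,\qquad \omega_p=t_p-(p-\varepsilon_p)\theta .$$

Multiplying (6) by $m_q$ and summing over $q$ shows that $d\omega_p$ is an integer. By (5), the coefficients $\tilde c(k)=c(k)e(-k\theta)$ of $F(u-\theta)$ satisfy

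$$\tilde c(pk)=\rho_p\,\tilde c(k)^{[\varepsilon_p]}e(k\omega_p).$$

Let $\varepsilon$ be completely multiplicative, with $\varepsilon(p)=\varepsilon_p$ on $\mathcal P$ and $\varepsilon(p)=1$ elsewhere. Put $b(k)=\tilde c(k)^{[\varepsilon(k)]}$. Then $F(u-\theta)=\operatorname{Re}\sum_kb(k)e(\varepsilon(k)ku)$, and

$$b(pk)=\rho_p\,b(k)\,e(\varepsilon_p\,\varepsilon(k)k\,\omega_p),\qquad p\in\mathcal P.$$

If $b(k)\neq0$, all prime factors of $k$ lie in $\mathcal P$, so $\varepsilon(k)k\equiv1\pmod d$. Hence $b(pk)=\psi(p)b(k)$ for all $p$ and $k$, where $\psi(p)=\rho_pe(\varepsilon_p\omega_p)$ on $\mathcal P$ and $\psi(p)=0$ elsewhere. This proves (3) and (4) for $F(u-\theta)$, with $z=b(1)$.

(ii) If $\psi$ vanishes at some prime, then $F$ is integrated exactly for infinitely many $n$, so we must fill in the missing frequencies. Write $m=m'm''$, where $m'$ collects the prime factors with $\psi(p)\neq0$ and $m''$ collects the others. Put $L(m)=1+\log m$ and

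$$w(m)=\exp(-m'')\,L(m)^{1/m''-1},\qquad f(u)=\operatorname{Re}\Big[z\sum_{m\ge1}\psi(m')w(m)\,e(\varepsilon(m)mu)\Big].$$

The coefficients are $O(m^{-\alpha})$, so $f$ has rate $\alpha$. We always have $w(nk)/w(n)\le\exp(1-k'')$. Now fix $k$ and let $n\to\infty$. If $k''=1$, this ratio lies between $L(n)/L(nk)$ and 1, so it tends to 1. If $k''\ge2$, then

$$\frac{w(nk)}{w(n)}\le\exp\Big(-n''-\frac{\log L(n)}{2n''}\Big)\le\exp\big(-\sqrt{2\log L(n)}\big)\to0 .$$

Take $\tau_n=|\psi(n')|w(n)$. By (4), $\psi(n')=|\psi(n')|e(j_n/d)$ for an integer $j_n$. Dominated convergence shows that $D_nf/\tau_n$ is within $o(1)$ in $L^2$ of

$$\operatorname{Re}\Big[z\,e(j_n/d)\sum_{k\ge1}\psi(k)\,e(\varepsilon(k)k\,\varepsilon(n)u)\Big]=F(\varepsilon(n)u+j_n/d).$$

The equality holds because $\varepsilon(k)k\equiv1\pmod d$ whenever $\psi(k)\ne0$. The result follows from (1). $\square$

When the normalization is a power of $n$, as in L'Ecuyer and Tuffin (2009), the list becomes shorter.

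**Corollary 1** *Suppose that $f$ has some rate $\alpha>1/2$ and that $n^\gamma\mathbf g_n$ has a nonzero limit in distribution. Then $\gamma\ge\alpha$, and the limit is distributed as $\mathbf X(F)$, where*

$$F(u)=b_1\sum_{k\ge1}\frac{\cos2\pi ku}{k^\gamma}+b_2\sum_{k\ge1}\frac{\varepsilon(k)\sin2\pi ku}{k^\gamma}\tag{7}$$

*for some real $(b_1,b_2)\ne(0,0)$ and some completely multiplicative $\varepsilon$ with values $\pm1$. Conversely, for the integrand (7) with $\gamma>1/2$, the law of $n^\gamma\mathbf g_n$ does not depend on $n$.*

*Proof.* Theorem 1 gives $|\psi(p)|=p^{-\gamma}$ for all $p$. By (4), no prime divides $d$, so $d=1$ and $\psi(k)=k^{-\gamma}$. Conversely, (7) satisfies $D_nF(u)=n^{-\gamma}F(\varepsilon(n)u)$. $\square$

**Example 1** Take $\gamma=m$ and $\varepsilon\equiv1$ in (7). We recover the multiples of $B_m$ by choosing $b_2=0$ for even $m$, and $b_1=0$ for odd $m$. The freedom to choose a sign at every prime has no counterpart in the pointwise Kubert identities. It arises because $U$ and $1-U$ have the same law. $\square$

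**Example 2** In (3), take $\varepsilon\equiv1$, $\psi(k)=1/k$ for odd $k$, and $\psi(k)=0$ for even $k$. With $z=1$, we obtain $F(u)=\frac12\log|\cot\pi u|$, and $F(U)$ has a hyperbolic secant law. With $z=-\sqrt{-1}$, we obtain a square wave with values $\pm\pi/4$. Thus an unbounded law and a two-point law are both possible limits at rate 1. $\square$

## 4 THE THRESHOLD FOR A JOINT CENTRAL LIMIT THEOREM

At $\alpha=1/2$, the dominating sequence in Lemma 1 is no longer square-summable, and the variance can spread over many harmonics. To obtain a CLT from this, we need phases that work for every $n$. The next lemma provides them.

**Lemma 3** *There is a completely multiplicative $\chi$, with $|\chi|\equiv1$, that has the following property. Let $t:\mathbb N\to\mathbb R$ be periodic, and let $v$ be the average of $t^2$ over a period. For each $n$, let $|z_n|=1$ and let $w_n:\mathbb N\to[0,1]$ be nonincreasing. If $s_n^2=\sum_kw_n(k)^2/k$ is finite and tends to infinity, then*

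$$\frac1{s_n}\operatorname{Re}\Big[z_n\sum_{k\ge1}\frac{t(k)w_n(k)\chi(k)}{\sqrt k}\,e(kU)\Big]\Rightarrow N(0,v/2).\tag{8}$$

*Proof.* Changing $t$ by at most $\delta$ changes the left side by at most $\delta$ in $L^2$. So it suffices to treat the countably many nonzero $t$ with rational values. Take the $\chi(p)$ independent and uniform on the unit circle. We show that for each fixed $t$, almost every $\chi$ works for all choices of $z_n$ and $w_n$.

*Choice of $\chi$.* For $j\ge1$, consider the integer intervals

$$I_j=[2^{j^3+j},2^{(j+1)^3-j})\ \subset\ I_j^+=[2^{j^3},2^{(j+1)^3}).$$

We have $\ell_j=\sum_{k\in I_j^+}1/k\sim3j^2\log2$, and the part of this sum outside $I_j$ is $O(j)$. Define

$$P_j(u)=\sum_{k\in I_j}\frac{t(k)\chi(k)}{\sqrt k}e(ku),\qquad v_j=\|P_j\|^2=v\ell_j+O(j),\qquad Q_j=|P_j|^2-v_j .$$

A pair of distinct positive integers is determined by its ratio and its difference. The functions $\chi(k)\overline{\chi(l)}e((k-l)u)$, $k\ne l$, are therefore orthonormal in the variables $(\chi,u)$. With $S_J=\sum_{j\le J}Q_j$, this gives

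$$\mathbb E\|P_j\|_4^4\le2v_j^2=O(j^4),\qquad \mathbb E\|S_J\|^2\le\sum_{j\le J}v_j^2=O(J^5).$$

In particular, $\sum_ii^{-12}\|S_{i^2}\|^2<\infty$ almost surely. For $i^2\le J<(i+1)^2$, the bound $\|Q_j\|_1\le2v_j$ gives $\|S_J-S_{i^2}\|_1=O(i^5)$. So almost every $\chi$ satisfies

$$\sum_jj^{-6}\|P_j\|_4^4<\infty\qquad\text{and}\qquad\|S_J\|_1=o(J^3).\tag{9}$$

From now on, $\chi$ is fixed and satisfies (9).

*Reduction to blocks.* Put $b_j=w_n(2^{j^3})$, suppressing the dependence on $n$. Monotonicity gives $b_j^2j^3\log2\le s_n^2$ and

$$\sum_jb_{j+1}^2\ell_j\le s_n^2\le1+\sum_jb_j^2\ell_j .$$

Thus $\sum_jb_j^2j^2=O(s_n^2)$. Since $b_j\le1$ and $s_n\to\infty$, we get $\sum_jb_j^2\eta_j=o(s_n^2)$ for every fixed sequence $\eta_j=o(j^2)$. Taking $\eta_j=\ell_j-\ell_{j-1}$, with $\ell_0=0$, gives

$$\sum_j(b_j^2-b_{j+1}^2)\ell_j=o(s_n^2),\qquad \sum_jb_j^2\ell_j\sim s_n^2 .$$

In the series in (8), delete the terms outside the intervals $I_j$, and replace $w_n(k)$ by $b_j$ on $I_j$. The squared $L^2$ norm of the change is at most a constant times

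$$1+\sum_jjb_j^2+\sum_j(b_j^2-b_{j+1}^2)\ell_j=o(s_n^2).$$

It remains to treat $\sum_j\Delta_j$, where $\Delta_j=(b_j/s_n)\operatorname{Re}[z_nP_j(U)]$.

*The sum of squares.* By (9) and dominated convergence,

$$\kappa_n=\sum_j(b_j/s_n)^4\|P_j\|_4^4\to0,$$

so $\mathbb E\max_j\Delta_j^2\le\kappa_n^{1/2}\to0$. Next,

$$\sum_j\Delta_j^2=\frac1{2s_n^2}\sum_jb_j^2\Big(v_j+Q_j(U)+\operatorname{Re}[z_n^2P_j(U)^2]\Big).$$

The contribution of the $v_j$ tends to $v/2$. That of the $Q_j$ tends to zero in $L^1$, because summation by parts and (9) give

$$\Big\|\sum_jb_j^2Q_j\Big\|_1\le\sum_J(b_J^2-b_{J+1}^2)\|S_J\|_1=o(s_n^2).$$

Here we used $\sum_J(b_J^2-b_{J+1}^2)J^3=O(s_n^2)$. The polynomials $P_j^2$ have disjoint sets of frequencies, so the last contribution has $L^2$ norm at most $\kappa_n^{1/2}$. Hence $\sum_j\Delta_j^2\to v/2$ in probability.

*Martingale approximation.* Write $U=(V+\Theta)\bmod1$, with $V$ and $\Theta$ independent and uniform. Let $\mathcal F_j$ be generated by $\Theta$ and the first $j^3$ binary digits of $V$. For $P(u)=\sum_{k\ge1}c_ke(ku)$, integration over $\Theta$ gives

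$$\mathbb E\big|\mathbb E[P(U)\mid\mathcal F_j]\big|^2=\sum_k|c_k|^2\Big(\frac{\sin(\pi k2^{-j^3})}{\pi k2^{-j^3}}\Big)^2 .$$

By the choice of $I_j$, both $\mathbb E[P_j(U)\mid\mathcal F_j]$ and $P_j(U)-\mathbb E[P_j(U)\mid\mathcal F_{j+1}]$ have $L^2$ norm $O(j2^{-j})$. The martingale differences $M_j=\mathbb E[\Delta_j\mid\mathcal F_{j+1}]-\mathbb E[\Delta_j\mid\mathcal F_j]$ therefore satisfy $\sum_j\|M_j-\Delta_j\|=O(1/s_n)$. It follows that

$$\mathbb E\max_jM_j^2\to0\qquad\text{and}\qquad\sum_jM_j^2\to v/2\ \text{ in probability}.$$

For a martingale difference array, these two conditions imply $\sum_jM_j\Rightarrow N(0,v/2)$ (McLeish 1974, Theorem 2.3). We apply this after truncating each row so that the omitted variance tends to zero. $\square$

In the next statement, degenerate normal laws count as normal.

**Theorem 2** *(i) For each $\alpha>1/2$, there is an integer $K$ with the following property. If $f$ has rate $\alpha$ and is not a trigonometric polynomial, then $(g_n(U),g_{2n}(U),\dots,g_{Kn}(U))/\sigma_n$ converges to a nonnormal law along some subsequence. In particular, no limit in Theorem 1 is jointly normal.*

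*(ii) Let $r_n>0$ satisfy $\inf_nn^{1/2+\delta}r_n>0$ for every $\delta>0$. There is a periodic integrand, Hölder continuous with exponent $1/2$, such that $0<\sigma_n\le r_n$ for all $n$ and $\mathbf g_n/\sigma_n$ converges in distribution to a centered normal sequence with covariances $1/\operatorname{lcm}(j,k)$. In particular, $g_n(U)/\sigma_n\Rightarrow N(0,1)$.*

*Proof.* (i) Let $W_2$ be the Wasserstein distance, that is, the smallest $L^2$ distance between random variables with two given laws. The normal laws form a closed set for $W_2$, so they lie at some distance $\delta_0>0$ from the law of $\cos2\pi U$. Choose $y$ with $\sum_{k>y}k^{-2\alpha}<\delta_0^2$, and let $K=y!$.

Along the subsequence of Lemma 1(ii), $\mathbf g_n/\sigma_n\Rightarrow\mathbf X(F)/\|F\|$. By (2), the combination $\sum_{l\mid K}\operatorname{mob}(l)A_lF$ is at $L^2$ distance less than $\delta_0$ from a translate of $\cos2\pi u$. It is therefore not normal. The last assertion follows from the scaling fact.

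(ii) Choose increasing integers $y_i$ with $\sum_{k>y_i}k^{-1-1/i}\le1$. Let $h_i$ be completely multiplicative, with

$$h_i(p)=p^{-1/i}\quad(p\le y_i),\qquad h_i(p)=p^{-4-1/i}\quad(p>y_i).$$

The Euler product shows that $\sum_m\sqrt{h_i(m)}<\infty$. Choose $\lambda_i>0$ so small that

$$\sqrt{\lambda_i}\sum_m\sqrt{h_i(m)}\le2^{-i},\qquad\lambda_i\,\zeta(1+1/i)\le2^{-i}\inf_nn^{1+1/i}r_n^2,$$

where $\zeta$ is the Riemann zeta function. With $h=\sum_i\lambda_ih_i$ and $\chi$ from Lemma 3, define

$$f(u)=\operatorname{Re}\sum_{m\ge1}\chi(m)\sqrt{h(m)/m}\;e(mu).$$

We have $\sum_m\sqrt m\,|a(m)|\le1$, so $f$ is Hölder continuous with exponent $1/2$. Moreover,

$$0<\sigma_n^2=\frac1{2n}\sum_k\frac{h(nk)}k\le\sum_i\lambda_i\,\zeta(1+1/i)\,n^{-1-1/i}\le r_n^2 .$$

The numbers $\pi_n(i)=\lambda_ih_i(n)/h(n)$ form a probability distribution on $i\ge1$. For each fixed $i$,

$$\pi_n(i)\le\frac{\lambda_ih_i(n)}{\lambda_{i+1}h_{i+1}(n)}\le\frac{\lambda_i}{\lambda_{i+1}}\,n^{-1/(i(i+1))}\to0 .$$

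Define nonnegative weights by

$$w_n(k)^2=\sum_i\pi_n(i)k^{-1/i},\qquad\tilde w_n(k)^2=\sum_i\pi_n(i)h_i(k)=\frac{h(nk)}{h(n)} .$$

Then $w_n$ is nonincreasing, and $s_n^2=\sum_i\pi_n(i)\zeta(1+1/i)$ is finite and tends to infinity. We have $h_i(k)\le k^{-1/i}$, with equality for $k\le y_i$, so

$$\sum_k\frac{(w_n(k)-\tilde w_n(k))^2}k\le\sum_k\frac{w_n(k)^2-\tilde w_n(k)^2}k\le1 .\tag{10}$$

In particular, $\sigma_n^2\sim h(n)s_n^2/(2n)$.

Given real numbers $t_1,\dots,t_J$, put $t(k)=\sum_{j\le J,\ j\mid k}t_j$. This function is periodic, with mean square $v=\sum_{j,l}t_jt_l/\operatorname{lcm}(j,l)$, and

$$\sum_{j\le J}t_jg_{jn}(U)=\sqrt{\frac{h(n)}n}\,\operatorname{Re}\Big[\chi(n)\sum_k\frac{t(k)\tilde w_n(k)\chi(k)}{\sqrt k}\,e(knU)\Big].$$

Since $nU\bmod1$ is uniform, (10) and Lemma 3 show that this sum, divided by $\sigma_n$, converges to $N(0,v)$. The Cramér-Wold device completes the proof. $\square$

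The Hölder exponent in (ii) is also best possible, because any larger exponent gives a rate $\alpha>1/2$.

**Example 3** Take $r_n=n^{-1/2}\exp(-\sqrt{\log n})$. The resulting integrand obeys a CLT, and its variance reduction factor over Monte Carlo grows faster than every power of $\log n$. Yet the limiting correlations between the embedded rules are those we would get if the function values at distinct points were independent. $\square$

## 5 ERROR DISTRIBUTION FOR A SINGLE SAMPLE SIZE

We now drop the assumption of joint convergence. Let $Y=\sqrt2\cos2\pi U$, which has the standardized arcsine law. For $\alpha>1/2$, let

$$C_\alpha=\sqrt{\frac2{\zeta(2\alpha)}}\ \sum_{k\ge1}\frac{\cos2\pi kU}{k^\alpha}.$$

By Corollary 1, $C_\alpha$ and $-C_\alpha$ are possible limits at rate $\alpha$. For even $m$, $C_m$ is the standardized version of $B_m(U)$, up to sign.

**Theorem 3** *Suppose that $f$ has rate $\alpha>1/2$ and that $g_n(U)/\tau_n$ has a nonzero limit in distribution as $n\to\infty$, where $\tau_n>0$. This limit has mean zero and finite variance. Let $Z$ be its standardized version.*

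*(i) We have $W_2(Z,Y)^2\le2-2/\sqrt{\zeta(2\alpha)}$, with equality if and only if $Z$ is distributed as $C_\alpha$ or $-C_\alpha$.*

*(ii) If $\alpha>1$, then $|Z|\le\sqrt2\,\zeta(\alpha)/\sqrt{\zeta(2\alpha)}$ almost surely. This bound is the maximum of $C_\alpha$, so it cannot be lowered.*

*(iii) If the periodic extension of $f$ is infinitely differentiable, then $Z\stackrel d=Y$.*

*Proof.* Take $F$ and $n_j$ from Lemma 1(ii). For every $m$, the functions $D_{mn_j}f/|a(n_j)|$ converge to $D_mF$. By the scaling fact, the limit has mean zero and finite variance, and

$$Z\stackrel d=D_mF(U)/\|D_mF\|\qquad\text{whenever }D_mF\ne0.\tag{11}$$

(i) Translate $F$ so that $c(1)=1$, which preserves (11). The correlation between $F(U)$ and $Y$ is

$$\Big(\sum_k|c(k)|^2\Big)^{-1/2}\ge\zeta(2\alpha)^{-1/2},$$

which proves the inequality.

For the equality case, we use the following fact. Since $Y$ has no atoms, its optimal quadratic coupling with a law of finite variance is unique, and is the one given by a nondecreasing function of $Y$ (Santambrogio 2015, Theorem 2.9). The Poisson kernel formula shows that $\sum_k\exp(-kx)\cos2\pi kU$ is an increasing function of $Y$ for each $x>0$. Integrating against $x^{\alpha-1}dx/\Gamma(\alpha)$, we see that the same holds for $C_\alpha$. Thus $C_\alpha$ attains equality, and so does $-C_\alpha$ because $Y$ is symmetric.

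Conversely, assume equality. Then $|c(k)|=k^{-\alpha}$ for all $k$. Translate each $m^\alpha D_mF$ so that its first coefficient is 1. By (11), after division by $\|F\|$, each of these translates gives an optimal coupling of $Z$ with $Y$. They are therefore all the same function of $\cos2\pi u$, namely $F$.

It follows that $F$ is even, so $c(k)=s(k)k^{-\alpha}$ with $s(k)=\pm1$. Each translation is by $0$ or $1/2$, which gives $s(mk)=s(m)^ks(k)$. Computing $s(2m)$ in both orders gives $s(m)=s(2)^{m+1}$. If $s(2)=1$, we obtain $C_\alpha$. If $s(2)=-1$, translation by $1/2$ gives $-C_\alpha$.

(ii) Let $1<\beta<\alpha$, and take $n$ as in Lemma 1(i), with $x_n=\sigma_n$. The Jordan totient $J(l)=l^\beta\prod_{p\mid l}(1-p^{-\beta})$ is positive and satisfies $\sum_{l\mid k}J(l)=k^\beta$. Hence

$$\sum_kk^\beta|a(nk)|^2=2\sum_lJ(l)\sigma_{nl}^2\le2\sigma_n^2\sum_l\frac{J(l)}{l^{2\beta}}=2\sigma_n^2\,\frac{\zeta(\beta)}{\zeta(2\beta)} .$$

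By the Cauchy-Schwarz inequality, almost surely,

$$\frac{|g_n(U)|}{\sigma_n}\le\frac1{\sigma_n}\sum_k|a(nk)|\le\frac{\sqrt2\,\zeta(\beta)}{\sqrt{\zeta(2\beta)}} .$$

This holds for infinitely many $n$. A subsequential limit of these uniformly bounded variables has variance 1, so it is distributed as $Z$ by the scaling fact. Now let $\beta\uparrow\alpha$.

(iii) Such an integrand has every rate. Let $\alpha\to\infty$ in (i). $\square$

**Example 4** At rate 2, every limit law lies within $\sqrt5$ standard deviations of zero. The square-root law of L'Ecuyer and Tuffin (2009), which is that of $B_2(U)$, reaches this bound. Example 2 shows that no bound exists at rate 1, so the condition $\alpha>1$ is needed. $\square$

For symmetric integrands, such as those produced by the baker's transformation, we can identify the limit without assuming joint convergence.

**Proposition 1** *Suppose that $f(u)=f(1-u)$, that $f$ has some rate $\alpha>1/2$, and that $n^\gamma g_n(U)$ has a nonzero limit in distribution for some $\gamma\ge2$. Then the limit is distributed as a real multiple of $C_\gamma$.*

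*Proof.* The function $F$ of Lemma 1(ii) now has real coefficients. By the scaling fact, we may assume that $n_j^\gamma|a(n_j)|$ has a finite positive limit. Comparing the limits along $n_j$ and $mn_j$, we find that all the functions $F_m=m^\gamma D_mF$ have the same law. In particular,

$$\sum_kc(mk)^2=m^{-2\gamma}\sum_kc(k)^2 .$$

The inclusion-exclusion used in (2), with $y\to\infty$, shows that $m^{2\gamma}c(m)^2$ is constant. So $c(m)=s(m)m^{-\gamma}$ with $s(m)=\pm1$, and

$$\mathbb E[F_m(U)^3]=\frac34\sum_{j,k\ge1}\frac{s(mj)\,s(mk)\,s(m(j+k))}{(jk(j+k))^\gamma}.$$

The term with $j=k=1$ is $s(2m)2^{-\gamma}$. Since $j+k\ge2\sqrt{jk}$, the absolute values of the other terms sum to at most $2^{-\gamma}(\zeta(3)^2-1)<2^{-\gamma}$. So $s(2m)$ is the sign of the third moment, which does not depend on $m$. Thus $F_2(u)=\pm\sum_kk^{-\gamma}\cos2\pi ku$. $\square$

Our last result shows why these restrictions require $n$ to run through all integers. Omitting a sparse set of sample sizes makes every law possible.

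**Proposition 2** *Let $Z$ have mean 0 and variance 1, and let $r_n>0$ be arbitrary. There are a periodic entire integrand with $\sigma_n\le r_n$ for all $n$, and a set $E$ of integers, such that $g_n(U)/\sigma_n\Rightarrow Z$ as $n\to\infty$ outside $E$. The set $E$ contains no prime, and has $O(x^\delta)$ elements up to $x$ for every $\delta>0$.*

*Proof.* Take real trigonometric polynomials $\varphi_j$, with mean 0 and norm 1, that converge in $L^2$ to the quantile function of $Z$. Let $K_j\ge j$ bound the degree of $\varphi_j$, and let $N_j$ be a positive power of $K_j!$. Let $E_j$ consist of the integers that have no prime factor above $K_j$ and do not divide $N_j$. By convergence of the finite Euler product, we can take the power so large that $\sum_{n\in E_j}n^{-1/j}\le2^{-j}$. Then $E=\bigcup_jE_j$ contains no prime, and $\sum_{n\in E}n^{-\delta}<\infty$ for every $\delta>0$.

Set $f(u)=\sum_j\lambda_j\varphi_j(N_ju)$, where the $\lambda_j>0$ satisfy

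$$\lambda_{j+1}\le\frac{\lambda_j}{j+1},\qquad\lambda_j\le2^{-j}\min_{n\le N_jK_j}r_n .$$

We also take $\lambda_j$ so small that the $j$th term is bounded by $2^{-j}$ on the complex disc of radius $j$. Then $f$ is entire and $\sigma_n\le r_n$.

If $n\notin E$, then $A_n$ fixes the $j$th term when $n\mid N_j$, and annihilates it otherwise. The smallest $j=j(n)$ with $n\mid N_j$ exists and tends to infinity with $n$. Hence $g_n(u)/\lambda_{j(n)}$ is within $o(1)$ in $L^2$ of $\varphi_{j(n)}(N_{j(n)}u)$, and the result follows. $\square$

## 6 CONCLUSION

In one dimension, when $n$ runs through all integers, the convergence rate alone restricts the limiting error distribution. At any rate $\alpha>1/2$, the nonzero joint limits of embedded rules are exactly those given by the series (3). A joint CLT is compatible with every subpolynomial gain over Monte Carlo, and with no polynomial gain.

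For a single sample size, we have not found the exact threshold. A normal limit is possible at the rates $n^{-1/2-o(1)}$ and impossible at any rate $\alpha>1$. Whether it can occur for some $\alpha\in(1/2,1]$ remains open. By Theorem 1, a positive answer would follow from one series of the form (3) for which $F(U)$ is exactly normal.
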